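# INHERITED WORKING SETS ACCELERATE DECOMPOSITION ALGORITHMS FOR BOUND-CONSTRAINED SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Zhou, Zhao and Shi proposed two decomposition algorithms for bound-constrained Support Vector Machines (SVMs) and proved that their accumulation points are optimal. Both algorithms select $n_N$ indices greedily and inherit the rest of a working set of size $n_B$. We prove that inheritance improves the convergence rate. The known factor for greedy coordinate descent depends on the largest diagonal entry of the Hessian. On nondegenerate problems, this entry can be replaced by the $m$-th root of the largest principal minor of order $m=\lfloor n_B/n_N\rfloor$. For the Gauss kernel on bounded data of fixed dimension, the new quantity decays faster than any power of $m$. The rate is sharp up to an absolute constant and fails without inheritance. We also give bounds for degenerate problems, and determine the working set size at which the algorithms stop at an exact optimum.

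**Keywords:** decomposition algorithm, support vector machine, working set inheritance, linear convergence, finite termination

## 1 Introduction

Consider training samples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,l$, a Mercer kernel $K$ with feature map $\phi$, and a parameter $C>0$. The bound-constrained SVM minimizes

$$\tfrac12(\|\mathbf w\|^2+b^2)+C\sum_{i=1}^l\max\{0,\,1-y_i(\mathbf w^T\phi(\mathbf x_i)+b)\}.$$

Its dual is

$$\min_{\alpha}\ f(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\qquad \text{s.t.}\quad 0\le\alpha_i\le C,\quad i=1,\dots,l,\tag{1}$$

where $Q_{ij}=y_iy_j(K(\mathbf x_i,\mathbf x_j)+1)$. The matrix $Q$ is positive semidefinite, with $Q_{ii}\ge1$. We write $M=\max_iQ_{ii}$.

A decomposition algorithm optimizes over a small working set of variables at each iteration. Niu et al. [10] gave a first-order and a second-order rule for choosing this set. To suppress zigzagging, both rules admit only $n_N$ new indices and fill the remaining places from the previous working set, following Zanni, Serafini and Zanghirati [18]. The main result of [10] is the following.

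**Proposition 1.** [10, Theorems 1 and 2] *Under either rule, the algorithm stops at an optimal solution of (1), or generates an infinite sequence whose accumulation points are all optimal.*

Rates are known for many related methods. List and Simon [7] and Steinwart, Hush and Scovel [14] obtained iteration bounds with leading term of order $Ml^2C^2/\epsilon$. Linear convergence of coordinate descent was derived from error bounds in [8, 15, 16], and Gladin and Ibodova [2] recently sharpened the factor for the cyclic order. For greedy selection, Nutini et al. [12] proved the factor $1-\mu/M$, where $\mu$ is the strong convexity constant in the 1-norm. Karimireddy et al. [5] obtained a related bound under box constraints. Nutini, Laradji and Schmidt [11] treated greedy blocks, and showed finite termination on nondegenerate problems when the blocks are large enough. As far as we know, no existing rate bound gains anything from inherited indices.

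We analyze the algorithms of [10] without modifying them. Let $m=\lfloor n_B/n_N\rfloor$, and let $v_m\le M$ be the $m$-th root of the largest principal minor of $Q$ of order $m$. We strengthen Proposition 1 in two ways.

* **Rate.** For the second-order rule on a nondegenerate problem with constant diagonal, the asymptotic factor $1-\mu/M$ improves to $1-\mu/v_m$. Theorem 2 also covers general diagonals and the first-order rule. Theorems 1 and 3 give versions without nondegeneracy.
* **Termination.** With a natural tie-breaking rule, the infinite case of Proposition 1 cannot occur once $n_B$ reaches the number of samples on the margin (Theorem 4). For the Gauss kernel and almost all data, no selection rule terminates with a smaller working set (Theorem 5).

Two ideas come from earlier work. First, products of successive distances to a span have been bounded by determinants in the analysis of greedy approximation methods that keep every selected element [1, 6, 17]. We apply this to a working set of bounded size under box constraints. Second, the sufficiency proof for termination is an active set argument, close to that of Hearn, Lawphongpanich and Ventura [3]. Principal minors also appear in [9, 13], where unconstrained problems are accelerated by drawing a fresh random block at each iteration with probability proportional to its minor.

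Section 2 describes the algorithms, and Section 3 contains the convergence analysis. Section 4 treats the Gauss kernel and the sharpness of the results. Section 5 concludes.

## 2 The Decomposition Algorithms

### 2.1 The decomposition framework

Let $F(\alpha)=Q\alpha-\mathbf 1$ be the gradient, and let superscripts record the iteration number. An index $i$ is *free* at $\alpha$ if $0<\alpha_i<C$. We assume $1\le n_N\le n_B\le l$.

**Algorithm 1** (Decomposition framework [10])

* **Step 0.** Set $\alpha^{(0)}=\mathbf 0$ and $k=0$. Choose a set $\mathcal B^{(0)}$ of at most $n_B$ indices.
* **Step 1** (iteration $k$). Let $\alpha^{(k+1)}$ be any minimizer of $f$ over the feasible points that agree with $\alpha^{(k)}$ outside $\mathcal B^{(k)}$.
* **Step 2.** Increase $k$ by one. Stop if $\alpha^{(k)}$ satisfies the KKT conditions. Otherwise form $\mathcal B^{(k)}$ by Algorithm 2 and return to Step 1.

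Let $f^*$ be the optimal value, and put

$$e_k=f(\alpha^{(k)})-f^*,\qquad \delta_k=e_k-e_{k+1},\qquad \Delta_k=\alpha^{(k+1)}-\alpha^{(k)}.$$

Optimality in Step 1 gives $\Delta_k^TF^{(k+1)}\le0$. Expanding $f$ at $\alpha^{(k+1)}$, we obtain

$$\delta_k\ge\tfrac12\Delta_k^TQ\Delta_k.\tag{2}$$

### 2.2 Working set selection with inheritance

Put $r_i=\alpha_i$ if $F_i\ge0$, and $r_i=C-\alpha_i$ otherwise. The first-order and second-order rules use, respectively, the scores

$$\ell_i=-|F_i|\min\{r_i,1\},\qquad q_i=\min_{0\le t\le\min\{r_i,1\}}\big(-|F_i|t+\tfrac12Q_{ii}t^2\big).$$

Both scores are nonpositive, and they vanish exactly when index $i$ satisfies its KKT condition. The *age* of an index is the number of consecutive iterations it has spent in the working set.

**Algorithm 2** (Working set selection [10, Algorithms 3 and 4])

1. Put the $n_N$ indices with the smallest scores into $\mathcal B^{(k)}$.
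2. Add the remaining indices of $\mathcal B^{(k-1)}$ that are free at $\alpha^{(k)}$, youngest first, while $|\mathcal B^{(k)}|<n_B$.
3. Add the other indices of $\mathcal B^{(k-1)}$ while $|\mathcal B^{(k)}|<n_B$.

The order prescribed in [10] for the last step plays no role here. Ties are broken arbitrarily unless stated otherwise.

For $k\ge1$, the *leading index* $p_k$ is a selected index of smallest score, and we put $g_k=|F^{(k)}_{p_k}|>0$. Every index of $\mathcal B^{(k-1)}$ has score zero at $\alpha^{(k)}$. Hence $p_k\notin\mathcal B^{(k-1)}$, and

$$F_i^{(k)}=0\quad\text{for every } i\in\mathcal B^{(k-1)}\text{ that is free at }\alpha^{(k)}.\tag{3}$$

### 2.3 Quantities used in the analysis

For a positive semidefinite matrix $A$, define

$$v_j(A)=\max_{|J|=j}(\det A_{JJ})^{1/j},\qquad \mu(A)=\min_{\mathbf u\ne\mathbf 0}\frac{\mathbf u^TA\mathbf u}{\|\mathbf u\|_1^2}.$$

We write $v_j=v_j(Q)$. Hadamard's inequality gives $v_j\le v_1=M$. Let $\tilde Q_{ij}=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$.

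Let $\alpha^*$ be optimal, $F^*=F(\alpha^*)$, and $\mathbf u=\alpha-\alpha^*$ with $\alpha$ feasible. Then

$$f(\alpha)-f^*=\tfrac12\mathbf u^TQ\mathbf u+\sum_iF_i^*u_i,\tag{4}$$

and every term on the right is nonnegative. In particular, $F^*$ is the same for all optimal solutions.

The *margin set* is $\mathcal E=\{i:F_i^*=0\}$, and $s=|\mathcal E|$. Let $\mathcal D$ consist of the indices of $\mathcal E$ that are at a bound in some optimal solution, and let $d=|\mathcal D|$. The problem is *nondegenerate* if $d=0$. In that case $Q_{\mathcal E\mathcal E}$ is positive definite, since otherwise we could follow a null vector from $\alpha^*$ to a bound without changing $f$. The optimal solution is then unique by (4).

## 3 Convergence Analysis

All statements apply to both rules unless one is specified. We begin with one-step estimates of the kind used in [10]. Put $R=2lC\max_{i,j}\sqrt{Q_{ii}/Q_{jj}}$.

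**Lemma 1.** *At every iteration $k\ge1$,*

$$\delta_k\ge\tfrac12\min\Big\{\|\ell^{(k)}\|_\infty,\frac{\|\ell^{(k)}\|_\infty^2}{M}\Big\},\qquad e_k\le l\max\{1,C\}\|\ell^{(k)}\|_\infty\le Rg_k.$$

*In particular $\delta_k>0$, and $e_k\to0$ if the sequence is infinite.*

*Proof.* Write $p=p_k$. By checking whether $t=|F_i|/Q_{ii}$ is allowed in the definition of $q_i$, we get

$$\tfrac12\min\{|\ell_i|,\,F_i^2/Q_{ii}\}\le|q_i|\le\min\{|\ell_i|,\,F_i^2/(2Q_{ii})\}.\tag{5}$$

Also $|\ell_i|\le\min\{1,C\}|F_i|$, and $\delta_k\ge|q_p|$ because $p\in\mathcal B^{(k)}$. Since $p$ maximizes either $|\ell_i|$ or $|q_i|$, the first inequality follows.

Convexity gives $e_k\le\sum_i|F_i|r_i\le\max\{1,C\}\sum_i|\ell_i|$. Under the first-order rule, $|\ell_i|\le|\ell_p|$ for all $i$. Under the second-order rule, (5) shows that each $i$ satisfies $|\ell_i|\le2|\ell_p|$ or $F_i^2/Q_{ii}\le F_p^2/Q_{pp}$. In all cases,

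$$|\ell_i|\le2\min\{1,C\}\,g_k\max_{a,b}\sqrt{Q_{aa}/Q_{bb}},$$

which proves the bounds on $e_k$. Finally, $\sum_k\delta_k<\infty$ forces $\|\ell^{(k)}\|_\infty\to0$. $\square$

The improvement comes from estimating several iterations together. We say that iterations $1\le k_1<\dots<k_j$ form a *chain* if, for each $a$,

$$F^{(k)}_{p_{k_a}}=0\qquad\text{for }k_a<k\le k_j+1.$$

**Lemma 2.** *The leading indices of a chain are distinct, and their set $J$ satisfies*

$$\prod_{a=1}^jg_{k_a}^2\le\det Q_{JJ}\prod_{a=1}^j2\delta_{k_a}.\tag{6}$$

*Proof.* Write $Q$ as the Gram matrix of vectors $\mathbf z_1,\dots,\mathbf z_l$. Fix $a$, and put $k=k_a$ and $\mathbf w=\sum_i(\Delta_k)_i\mathbf z_i$. Then $\mathbf z_i^T\mathbf w=F_i^{(k+1)}-F_i^{(k)}$, and $\|\mathbf w\|^2\le2\delta_k$ by (2).

By the chain condition, $\mathbf w$ is orthogonal to the vectors $\mathbf z_{p_{k_b}}$ with $b<a$, while $|\mathbf z_{p_k}^T\mathbf w|=g_k$. Let $h_a$ be the distance from $\mathbf z_{p_k}$ to the span of those earlier vectors. Then

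$$0<g_k^2\le h_a^2\|\mathbf w\|^2\le2h_a^2\delta_k.$$

Thus $h_a>0$, so the indices are distinct. Gram–Schmidt orthogonalization gives $\prod_ah_a^2=\det Q_{JJ}$, and (6) follows. $\square$

Inheritance produces chains. Call iteration $k\ge1$ *blocked* if $p_k$ is at a bound in one of the computed iterates among $\alpha^{(k+1)},\dots,\alpha^{(k+m)}$.

**Lemma 3.** *Unblocked iterations $k_1<\dots<k_j$ with $k_j-k_1<m$ form a chain.*

*Proof.* Let $p=p_{k_a}$. This index is free at $\alpha^{(k)}$ for $k_a<k\le k_j+1$. By (3), it suffices to show that $p\in\mathcal B^{(k)}$ for $k_a\le k\le k_j$.

Suppose that $k_a<k\le k_j$ and that $p$ has stayed in the working set through iteration $k-1$. It entered at iteration $k_a$, and at most $n_N$ indices enter per iteration. The members of $\mathcal B^{(k-1)}$ that are no older than $p$, including $p$, therefore number at most

$$(k-k_a)n_N\le(m-1)n_N\le n_B-n_N.$$

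Algorithm 2 has room for all the free ones among them, so $p\in\mathcal B^{(k)}$. $\square$

**Theorem 1.** *Suppose that $e_{T+1}\ge\epsilon>0$, and that $T_b$ of the iterations $1,\dots,T$ are blocked. With $h=\lfloor m/2\rfloor+1$,*

$$T\le2T_b+m+\frac{4v_hR^2}{\epsilon}.$$

*Proof.* Call an unblocked iteration *slow* if $2v_h\delta_k<g_k^2$, and *fast* otherwise. If $m$ consecutive iterations contained $h$ slow ones, these would form a chain by Lemma 3 and would violate (6). Hence at most $(h-1)\lceil T/m\rceil\le(T+m)/2$ iterations are slow.

At a fast iteration we have $v_h>0$, and Lemma 1 gives

$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{\delta_k}{e_k^2}\ge\frac1{2v_hR^2}.$$

Since $1/e_k$ increases and stays at most $1/\epsilon$, there are at most $2v_hR^2/\epsilon$ fast iterations. Thus $T\le T_b+(T+m)/2+2v_hR^2/\epsilon$. $\square$

We next consider the late iterations, where blocking can be controlled.

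**Lemma 4.** *If the sequence is infinite, then $F^{(k)}\to F^*$, and the following hold for all large $k$.*

1. *Every $i\notin\mathcal E$ is at its optimal bound and has score zero. In particular, $p_k$ and all free indices lie in $\mathcal E$.*
2. *Every $i\in\mathcal E\setminus\mathcal D$ is free.*

*Proof.* Since $e_k\to0$, each term of (4) tends to zero, so $F^{(k)}\to F^*$.

Suppose $F_i^*>0$. Then $\alpha_i^{(k)}\to0$ by (4). For large $k$ we have $F_i^{(k+1)}>0$, so iteration $k$ either leaves $\alpha_i$ unchanged or sets it to zero. Hence $\alpha_i^{(k)}$ is eventually constant, and this constant is zero. The case $F_i^*<0$ is symmetric.

The second statement holds because the feasible set is compact and every accumulation point is optimal. $\square$

**Theorem 2.** *Suppose that (1) is nondegenerate and the sequence is infinite. Then $\alpha^{(k)}\to\alpha^*$, only finitely many iterations are blocked, and*

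$$\limsup_{k\to\infty}e_k^{1/k}\le1-\theta^2\,\frac{\mu(A)}{v_m(A)}.\tag{7}$$

*For the second-order rule, $A=\tilde Q_{\mathcal E\mathcal E}$ and $\theta=1$. For the first-order rule, $A=Q_{\mathcal E\mathcal E}$ and*

$$\theta=\min_{i\in\mathcal E}\frac{\min\{1,\ \alpha_i^*,\ C-\alpha_i^*\}}{\min\{1,C\}}.$$

*Proof.* The iterates converge because the optimal solution is unique. By Lemma 4, late leading indices lie in $\mathcal E$ and stay free, so late iterations are unblocked. Any $m$ consecutive late iterations therefore form a chain with $J\subseteq\mathcal E$. In particular, $m\le s$.

For large $k$, the vector $\mathbf u=\alpha^{(k)}-\alpha^*$ is supported on $\mathcal E$. Hence

$$2e_k=\mathbf u^TQ\mathbf u=\sum_{i\in\mathcal E}F_i^{(k)}u_i\le\max_{i\in\mathcal E}|F_i^{(k)}|\,\sqrt{2e_k/\mu(Q_{\mathcal E\mathcal E})}.$$

This calculation, and the same one in the variables $\sqrt{Q_{ii}}\,u_i$, give

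$$\max_{i\in\mathcal E}(F_i^{(k)})^2\ge2\mu(Q_{\mathcal E\mathcal E})e_k,\qquad \max_{i\in\mathcal E}\frac{(F_i^{(k)})^2}{Q_{ii}}\ge2\mu(\tilde Q_{\mathcal E\mathcal E})e_k.$$

Fix $0<\theta'<\theta$. Under the first-order rule, every $i$ satisfies

$$\min\{1,C\}\,g_k\ge|\ell_{p_k}^{(k)}|\ge|F_i^{(k)}|\min\{1,\alpha_i^{(k)},C-\alpha_i^{(k)}\},$$

so $g_k^2\ge2\theta'^2\mu(A)e_k$ for large $k$.

Under the second-order rule, $|q_i^{(k)}|=(F_i^{(k)})^2/(2Q_{ii})$ for $i\in\mathcal E$ and large $k$, because $F_i^{(k)}\to0$ while $r_i$ stays away from zero. Thus $g_k^2/Q_{p_kp_k}\ge2\mu(A)e_k$. Note also that $\det Q_{JJ}=\det\tilde Q_{JJ}\prod_{i\in J}Q_{ii}$.

Put $t_k=\delta_k/e_k\in(0,1)$. Under either rule, (6) shows that the geometric mean of $t_k,\dots,t_{k+m-1}$ is at least $\theta'^2\mu(A)/v_m(A)$. Two applications of the arithmetic–geometric mean inequality give

$$\frac{e_{k+m}}{e_k}=\prod_{a=0}^{m-1}(1-t_{k+a})\le\Big(1-\frac1m\sum_{a=0}^{m-1}t_{k+a}\Big)^m\le\Big(1-\theta'^2\frac{\mu(A)}{v_m(A)}\Big)^m.\tag{8}$$

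Iterating (8) and letting $\theta'\to\theta$ proves (7). $\square$

For $m=1$ and the second-order rule, (7) is the greedy coordinate descent factor of [12] on the optimal face. Inheritance multiplies the guaranteed decrease by $v_1(A)/v_m(A)$.

The remaining results of this section do not assume nondegeneracy. We say that a free index is *dropped* at iteration $k$ if it lies in $\mathcal B^{(k-1)}\setminus\mathcal B^{(k)}$ and is free at $\alpha^{(k)}$. After each iteration, give every index one of four labels: *at $0$*, *at $C$*, *active* (free and in the working set just used), or *idle* (free and outside it).

**Lemma 5.** *If no free index is dropped at iterations $k+1,\dots,k'$, then the iterations $k,\dots,k'$ produce pairwise different labellings.*

*Proof.* An index that is idle after one of these iterations has not been in the working set from iteration $k$ up to that point, since otherwise it would have been dropped while free. Its value is therefore $\alpha_i^{(k)}$.

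A labelling thus fixes all coordinates except the active ones, and these have zero gradient by (3). By convexity, the iterate minimizes $f$ on an affine set determined by the labelling. So the labelling determines the value of $f$, which strictly decreases by Lemma 1. $\square$

For every problem (1) there is $\kappa>0$ with

$$\|q^{(k)}\|_\infty\ge\kappa e_k.\tag{9}$$

Indeed, it is a known consequence of Hoffman's bound [4] that, for some $\nu>0$, every feasible $\alpha$ satisfies $f(\alpha)-f^*\ge\frac\nu2\|\mathbf u\|^2$, where $\alpha+\mathbf u$ is the nearest optimal solution [2, Section 3.1]. With $\tau=\min\{1,1/C,\nu/(2M)\}$, the coordinate steps $\tau u_i$ give

$$\sum_iq_i^{(k)}\le-\tau e_k+\tfrac12M\tau^2\|\mathbf u\|^2\le-\tfrac12\tau e_k.$$

So $\kappa=\tau/(2l)$ is admissible. For the second-order rule, the usual one-step analysis turns (9) into the factor $1-\kappa$. The next theorem shows that the gain from inheritance persists, at a cost governed by $d$.

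**Theorem 3.** *Use the second-order rule with $n_N=1$ and $n_B>d$, and let (9) hold for all large $k$. If the sequence is infinite, then*

$$\limsup_{k\to\infty}e_k^{1/k}\le\Big(1-\frac{\kappa}{v_{n_B-d}(\tilde Q)}\Big)^{1/\Phi},\qquad\Phi=(d+1)4^d.$$

*Proof.* Consider only iterations late enough for Lemma 4 and (9). Call iteration $k$ *regular* if $p_k\in\mathcal E\setminus\mathcal D$.

We first show that any $\Phi$ consecutive iterations contain a regular one. Suppose that none of $k+1,\dots,k+T$ is regular. Call a member of the working set *old* if it has belonged to every working set from $\mathcal B^{(k)}$ on. All other members lie in $\mathcal D$.

A free index is dropped only when the preceding working set has $n_B$ free members, and then an oldest one is dropped. At most $d-1$ of these members are not old, because the entering index also lies in $\mathcal D$. So each drop requires at least $n_B-d+1$ old members and removes one of them. Hence there are at most $d$ drops.

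The drops divide $k,\dots,k+T$ into at most $d+1$ pieces to which Lemma 5 applies. Within a piece, the labels outside $\mathcal D$ are constant. Therefore $T+1\le(d+1)4^d$, as claimed.

Now put $j=n_B-d$, and take $j$ successive regular iterations $k_1<\dots<k_j$. When $\mathcal B^{(k)}$ is formed with $k_a<k\le k_j$, the free members no older than $p_{k_a}$ lie in $\mathcal D\cup\{p_{k_1},\dots,p_{k_{j-1}}\}$. This set has at most $n_B-1$ elements, so $p_{k_a}$ is retained. By (3), the $j$ iterations form a chain.

From (5) and (9) we have $g_k^2/Q_{p_kp_k}\ge2\kappa e_k$. As in (8), Lemma 2 yields

$$\prod_{a=1}^j\frac{e_{k_a+1}}{e_{k_a}}\le\Big(1-\frac{\kappa}{v_j(\tilde Q)}\Big)^j.$$

Any $j\Phi$ consecutive iterations contain such a chain, and the other iterations do not increase the error. $\square$

**Theorem 4.** *Algorithm 1 stops at an optimal solution after finitely many iterations in each of the following cases.*

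* (a) *$n_B\ge s+n_N-1$.*
* (b) *$n_B\ge s$, and ties between zero scores are broken in favor of the free indices of the previous working set.*
* (c) *$n_B\ge\operatorname{rank}Q+n_N$, and Step 1 returns an extreme point of the solution set of its subproblem.*

*Proof.* Suppose the sequence is infinite. We show that no free index is dropped at any large $k$. This contradicts Lemma 5, since there are only $4^l$ labellings. Let $\mathcal A$ be the set of indices of $\mathcal B^{(k-1)}$ that are free at $\alpha^{(k)}$.

(a) By Lemma 4, $p_k\in\mathcal E$ and $\mathcal A\subseteq\mathcal E\setminus\{p_k\}$. Hence $|\mathcal A|\le n_B-n_N$, and all of $\mathcal A$ is retained.

(b) If the first step of Algorithm 2 takes an index outside $\mathcal E$, that index has score zero, so all of $\mathcal A$ has been taken already. Otherwise the indices taken and the set $\mathcal A$ all lie in $\mathcal E$, which has at most $n_B$ elements.

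(c) A nonzero null vector of $Q_{\mathcal A\mathcal A}$ would, by (3), give a segment of subproblem solutions with midpoint $\alpha^{(k)}$. So $Q_{\mathcal A\mathcal A}$ is nonsingular, and $|\mathcal A|\le\operatorname{rank}Q\le n_B-n_N$. $\square$

For the linear kernel, the size condition in (c) holds as soon as $n_B\ge n+1+n_N$, whatever the number of samples.

## 4 The Gauss Kernel and Sharpness Examples

We first estimate $v_m$ by a determinant argument of the type used in [1].

**Proposition 2.** *Suppose $Q=P+E$, where $P$ and $E$ are positive semidefinite, $\operatorname{rank}P\le j$ with $1\le j<m$, and $E_{ii}\le\sigma$ for all $i$. Then*

$$v_m\le2M^{j/m}\sigma^{1-j/m}.$$

*For the Gauss kernel $K(\mathbf x,\mathbf x')=e^{-\gamma\|\mathbf x-\mathbf x'\|^2}$ with $\|\mathbf x_i\|\le D$, and any integer $t\ge1$ with $2(t^n+1)\le m$,*

$$v_m^2\le8\,\frac{(2\gamma D^2)^t}{t!}.$$

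*Proof.* Let $|J|=m$. The $j$ largest eigenvalues of $Q_{JJ}$ sum to at most $mM$. By Weyl's inequalities, the others sum to at most $\operatorname{tr}E_{JJ}\le m\sigma$. Hence

$$\det Q_{JJ}\le\Big(\frac{mM}{j}\Big)^j\Big(\frac{m\sigma}{m-j}\Big)^{m-j}\le2^mM^j\sigma^{m-j}.$$

Together with $v_m\le M$, this also gives $v_m^2\le4M\sigma$ when $m\ge2j$.

For the Gauss kernel, $M=2$ and

$$K(\mathbf x,\mathbf x')=e^{-\gamma\|\mathbf x\|^2}e^{-\gamma\|\mathbf x'\|^2}\sum_{a\ge0}\frac{(2\gamma\,\mathbf x^T\mathbf x')^a}{a!}.$$

Each term is a Mercer kernel. The terms with $a<t$, together with the constant kernel $1$, have rank at most $t^n+1$. With $\lambda=2\gamma\|\mathbf x_i\|^2$, the remainder has diagonal entry $e^{-\lambda}\sum_{a\ge t}\lambda^a/a!\le\lambda^t/t!$. $\square$

Thus $M/v_m\ge\exp(c\,m^{1/n}\log m)$ for $m\ge m_0$, where $c>0$ and $m_0$ depend only on $n$ and $\gamma D^2$.

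For the same kernel, the hypothesis of Theorem 2 almost always holds, and the threshold in Theorem 4(b) is almost always exact.

**Theorem 5.** *Fix $l\ge2$, the labels, $C$ and $\gamma>0$, and use the Gauss kernel. For Lebesgue-almost all $(\mathbf x_1,\dots,\mathbf x_l)$:*

1. *Problem (1) is nondegenerate.*
2. *If $n_B<s$, no sequence of working sets of size at most $n_B$ brings Algorithm 1 to the optimum in finitely many iterations.*

*Hence, with the tie-breaking of Theorem 4(b), the algorithm terminates if and only if $n_B\ge s$, and otherwise it satisfies (7).*

*Proof.* We may assume that the points are distinct, so that $Q$ is positive definite. Its diagonal entries equal $2$.

First, a nonzero polynomial in the entries $Q_{ij}$, $i<j$, vanishes only on a null set of data. Indeed, it is a nontrivial linear combination of the functions

$$\exp\Big(-\gamma\sum_{i<j}a_{ij}\|\mathbf x_i-\mathbf x_j\|^2\Big).$$

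Different exponent vectors $a$ give different quadratic forms, since the coefficient of $\mathbf x_i^T\mathbf x_j$ is $-2a_{ij}$. Choose data at which these forms take distinct values, and scale the data by $\sqrt t$. We get a nontrivial combination of distinct exponentials in $t$. The polynomial is therefore a nonzero real-analytic function of the data, and its zero set is null.

A *history* is a finite list of working sets, together with the status ($0$, $C$ or free) of each of their members after the corresponding iteration. Let $\mathcal A_0,\dots,\mathcal A_k$ be the free parts of these working sets. Each iterate is obtained from the previous one by assigning the bounds and solving $F_{\mathcal A_a}=\mathbf 0$. So the final point $\alpha(Q)$ is a polynomial vector in the off-diagonal entries, divided by $\prod_a\det Q_{\mathcal A_a\mathcal A_a}$.

Let $S$ be an index set with $|S|\ge2$ that is contained in no $\mathcal A_a$. Define $Q^\circ$ to have diagonal entries $2$, entries $-2/(|S|-1)$ for distinct $i,j\in S$, and zeros elsewhere. This matrix is positive semidefinite, and its null space is spanned by the indicator vector of $S$. Hence every $\det Q^\circ_{\mathcal A_a\mathcal A_a}$ is nonzero, and

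$$\sum_{i\in S}\big(Q^\circ\alpha(Q^\circ)-\mathbf 1\big)_i=-|S|\ne0.$$

The rational function $\sum_{i\in S}F_i(\alpha(Q))$ therefore has a nonzero numerator. There are only countably many histories and sets $S$. So for almost all data the following holds: if the gradient vanishes on a set of at least two indices after some history, that set lies in one of the $\mathcal A_a$.

Taking $S=\mathcal E$ proves statement 2. Taking the history with the single working set $\{1,\dots,l\}$ proves statement 1 when $s\ge2$. The case $s=0$ is trivial.

Finally, suppose $\mathcal E=\{i\}$ and $\alpha_i^*$ is at a bound. Then all coordinates are at bounds, and $C\sum_{j\in U}Q_{ij}=1$ for $U=\{j:\alpha_j^*=C\}$. This equation holds only on a null set, unless $U=\{i\}$ and $C=1/2$. In that case every $j\ne i$ has $\alpha_j^*=0$ and $F_j^*=Q_{ij}/2-1<0$, which contradicts optimality. $\square$

We now show that (7) needs inheritance and is sharp. Let $n_B\ge2$ and $l=2n_B$, with $n_B$ samples in each class. For $L\ge1$ and $0<t\le1$, put

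$$Q=I+L\,\mathbf y\mathbf y^T-\frac{1-t}{l}\mathbf 1\mathbf 1^T,\qquad C=1+\frac{1+\sqrt l}{t}.\tag{10}$$

Since $Q-\mathbf y\mathbf y^T$ is positive definite, (10) arises from a linear kernel. We have $Q\mathbf 1=t\mathbf 1$, and the eigenvalues on $\mathbf 1^\perp$ are at least $1$. Hence

$$\alpha^*=\mathbf 1/t,\qquad e_0=\frac{l}{2t},\qquad\mu(Q)=\frac tl,\qquad v_j\le(1+jL)^{1/j},$$

where the last bound uses $Q\preceq I+L\mathbf y\mathbf y^T$. From $e_k\le e_0$ we get $\|\alpha^{(k)}-\alpha^*\|\le\sqrt l/t$, so $C-\alpha_i^{(k)}\ge1$ throughout. The problem is nondegenerate with $s=l$, and for both rules the right side of (7) equals $1-\mu(Q)/v_m$.

**Proposition 3.** *Consider problem (10) under either rule.*

* (a) *Let $t=1$, and let $\mathcal B^{(0)}$ be one class. If $n_N=n_B$, then $e_{k+1}/e_k\ge1-2/(n_BL)$ for all $k\ge1$. If $n_N=1$, the right side of (7) is at most $1-1/\big(2n_B(1+n_BL)^{1/n_B}\big)$.*
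* (b) *Let $n_N=1$, so that $m=n_B$, and let $L=(2^m-1)/m$. Then $v_m\le2$ and $M\ge L$. For all sufficiently small $t$, the sequence is infinite and*
$$\liminf_{k\to\infty}e_k^{1/k}\ge1-512\,\frac{\mu(Q)}{v_m}.$$

*Proof.* (a) Let $n_N=n_B$. By symmetry, $1-\alpha_i$ is constant on each class. Optimizing one class sets its value to $\beta=n_BL/(1+n_BL)$ times the value on the other class. Exactly the indices of the other class then have nonzero scores. So the classes alternate, and $e_{k+1}=\beta^2e_k$ for $k\ge1$. The claim for $n_N=1$ follows from the bounds on $\mu(Q)$ and $v_j$ above.

(b) The bounds on $v_m$ and $M$ are immediate. Put

$$a_k=\sqrt{t/(2l)}\ \mathbf 1^T(\alpha^*-\alpha^{(k)}),\qquad c_k=e_k-a_k^2,\qquad\Psi_k=a_k^2-c_k.$$

Here $c_k\ge0$ is the part of the error belonging to $\mathbf 1^\perp$. Thus $\|F^{(k)}\|^2\ge2c_k$ and $e_k\ge\Psi_k$. Also $a_0>0$ and $c_0=0$.

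Suppose that $a_k>0$, $\Psi_k>0$, and

$$|a_{k+1}-a_k|\le\eta\sqrt{\delta_k}\qquad\text{with }\eta^2\le8t.\tag{11}$$

We claim that, if $t$ is small enough in terms of $m$, then $a_{k+1}>0$ and

$$\Psi_{k+1}\ge(1-8\eta^2)\Psi_k.\tag{12}$$

Positivity follows from $\delta_k\le e_k<2a_k^2$. Since $\Psi_k=2a_k^2-e_k$,

$$\Psi_{k+1}-\Psi_k\ge\delta_k-4\eta a_k\sqrt{\delta_k}.\tag{13}$$

If $c_k\le a_k^2/2$, the right side of (13) is at least $-4\eta^2a_k^2\ge-8\eta^2\Psi_k$.

If $c_k>a_k^2/2$, then $k\ge1$ and $\|F^{(k)}\|_1\ge a_k$. As $\mathbf 1^TF^{(k)}<0$, some index has $F_i^{(k)}\le-a_k/(2l)$, so $\|\ell^{(k)}\|_\infty\ge a_k/(2l)$. Lemma 1 and $a_k^2\le l/(2t)$ give $\delta_k\ge c\sqrt t\,a_k^2$, where $c>0$ depends only on $m$. For small $t$ this exceeds $16\eta^2a_k^2$, and the right side of (13) is nonnegative. This proves (12).

Every working set $\mathcal B$ has $Q_{\mathcal B\mathcal B}\succeq I/2$. By (2), $(\mathbf 1^T\Delta_k)^2\le4m\delta_k$, so (11) always holds with $\eta^2=t$. By induction, $a_k>0$ and $\Psi_k>0$ for all $k$, and the sequence is infinite.

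For large $k$, all indices are free and $\mathcal B=\mathcal B^{(k)}$ has $m$ elements. By (3), $F^{(k)}$ vanishes on $\mathcal B$ except at $p=p_k$. Therefore

$$|\mathbf 1^T\Delta_k|=g_k\,|(Q_{\mathcal B\mathcal B}^{-1}\mathbf 1)_p|,\qquad\delta_k=\tfrac12g_k^2\,(Q_{\mathcal B\mathcal B}^{-1})_{pp}.$$

Let

$$G=(I+L\mathbf y_{\mathcal B}\mathbf y_{\mathcal B}^T)^{-1}=I-\frac{L}{1+mL}\mathbf y_{\mathcal B}\mathbf y_{\mathcal B}^T.$$

The entries of $G\mathbf 1$ lie in $[0,2]$, and $\mathbf 1^TG\mathbf 1\le m=l/2$. By the Sherman–Morrison formula, the entries of

$$Q_{\mathcal B\mathcal B}^{-1}\mathbf 1=\frac{G\mathbf 1}{1-\frac{1-t}{l}\mathbf 1^TG\mathbf 1}$$

lie in $[0,4]$. Also $(Q_{\mathcal B\mathcal B}^{-1})_{pp}\ge G_{pp}\ge1/2$. Hence $(\mathbf 1^T\Delta_k)^2\le64\delta_k$, and (11) holds with $\eta^2=32t/l=32\mu(Q)$. Now (12) gives $\liminf e_k^{1/k}\ge1-256\mu(Q)$, and $v_m\le2$ completes the proof. $\square$

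By (a), the speedup from inheritance at a fixed working set size is unbounded as $L\to\infty$. By (b), the decrease guaranteed in (7) cannot be improved by more than an absolute constant in general, even when $M/v_m$ is exponentially large in $m$.

## 5 Conclusions and Future Work

The inheritance step of [10] was introduced as a practical remedy for zigzagging. We have shown that it replaces the largest diagonal entry in the greedy convergence factor by $v_m$, which can be far smaller. It also gives exact termination once the working set can hold the margin samples. For the Gauss kernel and almost all data, this size is the smallest possible for any selection rule.

The results have limits. Theorem 1 holds from the first iteration but contains the number of blocked iterations, for which we have no bound independent of conditioning. Theorems 2 and 3 are asymptotic, and Theorem 3 covers only the second-order rule with $n_N=1$. As in the analysis of [10], the subproblems are solved exactly. Bounding the blocked iterations and allowing inexact subproblem solutions remain open.
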